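\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}

\begin{document}
\title{Global Consensus Tracking of Switched High-Order Nonlinear Multi-Agent Systems, With Inputs of Optimal Worst-Case Order Under Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies consensus tracking for followers that are uncertain, arbitrarily switched chains of power integrators. The directed graph is fixed and rooted at the leader, the leader output and its derivative are bounded, and the control gains lie between unknown positive constants. From every initial state, a distributed controller without approximators enforces a prescribed Lipschitz error bound, possibly vanishing, after a prescribed time. The main result determines the cost of this accuracy. If the nonlinearities of a follower grow polynomially, and its powers and growth degrees are known, accuracy $\eps$ is obtained with an input of size $O(\eps^{-\gamma})$, where $\gamma$ is the value of an explicit linear program. For every state dimension of at least two, and all powers and degrees, there is a follower on which no causal controller, even a centralized one, guarantees a smaller order for all switching signals. The feasible polyhedron of the program also determines which orders of the states and the input can be guaranteed jointly. For powers at least three and at most quadratic growth, $\gamma<1/2$ in every state dimension.
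\end{abstract}

\section{Introduction}
In consensus tracking, a group of followers must reproduce the output of a leader that only some of them can observe. The problem is particularly delicate for high-order followers, by which we mean chains of integrators raised to powers that may exceed one. Their linearization can be uncontrollable. For a single system, adding a power integrator \cite{LQ} gives stabilization and practical tracking, whereas asymptotic tracking by smooth feedback is in general impossible \cite{QL}. For networks with asynchronous switching, Lv, Yu, Cao and Baldi \cite{LYCB} developed an adaptive design aimed at moderating the high gains of that technique. Their Theorem~1 gives semi-global convergence to a residual set, whose size depends on the unknown ideal weights and errors of function approximators.

Funnel control \cite{IRS} and approximation-free prescribed performance control \cite{BR} replace such a set by a bound that the designer chooses. They have been extended to lower-triangular agents \cite{KR} and, with vanishing funnels, to first-order agents on undirected graphs \cite{LTS}. For a single high-order system, unknown control directions are addressed in \cite{DW} and asymptotic tracking in \cite{LDCB}. The closest distributed result we know is that of Lv and Wang \cite{LW}, for agents with two states and positive odd powers. On the side of actuation, there are sufficient input levels for keeping an error in a given funnel \cite{LT,BIR}, and \cite{DGB} compares such levels with the input that a plant requires. To our knowledge, none of these works determines how fast the input of a high-order system must grow as the error bound shrinks. It has thus been unclear how much of the high gain is caused by the design and how much by the plant. This leads to the question: \emph{what is the smallest input that guarantees a given accuracy, and can a distributed controller attain it?}

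We answer this question, up to constant factors and in the worst case, for nonlinearities of any polynomial growth.
\begin{itemize}
\item On the whole class of \cite{LYCB}, with no growth condition, we obtain global tracking with a prescribed error bound $\rho(t)$. For polynomial growth, the same controller, tuned with the powers and degrees, satisfies $|u|\le C\rho^{-\gamma}$. The exponent $\gamma$ is the minimum of a linear function over a polyhedron $\PP$ that involves only the follower concerned (Theorem~\ref{th:upper}).
\item For followers with at least two states, no causal controller improves $\gamma$ uniformly over plants with these powers and degrees and over switching signals. Moreover, orders for the states and the input can be guaranteed jointly if and only if they dominate a point of $\PP$ (Theorem~\ref{th:lower}).
\item Examples show that constant intermediate funnels can be strictly suboptimal, that the smallest input can require enlarging an internal state, and that optimality requires information on the growth degrees.
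\end{itemize}

Several ingredients are borrowed. The nested barrier structure comes from \cite{BR}, a fading function that removes restrictions on the initial state appears in \cite{SZ}, and recursive weights are standard in homogeneous designs \cite{PQ}. Lemma~\ref{lem:barrier} is a quantitative, directed version of the subset argument in \cite{LTS}. The lower bounds build on Landau--Kolmogorov interpolation (see \cite{Sh}), which already gives the exponent $n-1$ for $n$ linear integrators. What is new is the polyhedron for general powers and degrees, the matching converse, and the distributed design that attains it.

\emph{Notations:} We write $\sg{x}{r}=|x|^r\operatorname{sign}x$, which equals $x^r$ for odd integers $r$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. Solutions are in the sense of Carath\'eodory, and bounds on derivatives and inputs hold almost everywhere. The follower index is dropped when only one follower is involved. Throughout,
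\[
B(z)=\frac{z}{1-z^2},\qquad |z|<1 .
\]

\section{Problem Formulation and Preliminaries}
The communication graph is directed, has no self-loops, and has nodes $0,1,\dots,N$, where $0$ is the leader. Let $\mathscr N_f$ be the set of nodes that follower $f$ observes. Define $H\in\mathbb R^{N\times N}$ by $H_{ff}=|\mathscr N_f|$, $H_{fl}=-1$ for $l\in\mathscr N_f\setminus\{0\}$, and $H_{fl}=0$ otherwise.

For $1\le f\le N$ and $1\le k\le n_f$, the dynamics are
\begin{equation}\label{eq:plant}
\dot x_{f,k}=\varphi_{f,k}^{\sigma_f(t)}(\bar x_{f,k})+h_{f,k}^{\sigma_f(t)}(\bar x_{f,k})\sg{x_{f,k+1}}{r_{f,k}},
\end{equation}
where $\bar x_{f,k}=(x_{f,1},\dots,x_{f,k})$, the output is $y_f=x_{f,1}$, and the input is $u_f=x_{f,n_f+1}$. The powers $r_{f,k}\ge1$ are real. Each $\sigma_f$ is an unknown measurable signal with values in a finite set of modes. For every mode $m$, the functions $\varphi^m_{f,k}$ and $h^m_{f,k}$ are unknown and continuous.

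\begin{assumption}\label{as:leader}
The leader output $y_r$ is bounded and Lipschitz on $[0,\infty)$, with unknown bounds.
\end{assumption}
\begin{assumption}\label{as:graph}
Every follower can be reached from the leader along a directed path.
\end{assumption}
\begin{assumption}\label{as:gain}
There are unknown constants such that $0<\underline h\le h^m_{f,k}(\cdot)\le\overline h$ for all $f,k,m$.
\end{assumption}

The next assumption concerns one follower and is needed only to estimate its amplitudes.

\begin{assumption}\label{as:growth}
There are degrees $p_{kj}\ge0$, $3\le j\le k\le n$, and an unknown continuous function $L$ such that, for all modes $m$ and $3\le k\le n$,
\[
|\varphi_k^m(\bar x_k)|\le L(x_1,x_2)\Big(1+\sum_{j=3}^k|x_j|^{p_{kj}}\Big).
\]
\end{assumption}

\begin{remark}[scope of the assumptions]
Assumptions \ref{as:leader}--\ref{as:gain} are those of \cite{LYCB}, except that the gain bounds need not be known. Assumption~\ref{as:growth} leaves the dependence on $x_1,x_2$ free and is void for $n\le2$. By Assumption~\ref{as:graph}, $H$ is a nonsingular M-matrix. Hence every principal submatrix $H_S$, including $H$, is invertible with an entrywise nonnegative inverse \cite[Ch.~6]{BP}.
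\end{remark}

\subsection{Technical lemmas}
The first lemma keeps normalized errors away from $\pm1$. Its margin does not depend on how small the factor $\varrho$ becomes.

\begin{lemma}\label{lem:barrier}
Let $H$ be a nonsingular M-matrix of size $N$, and let $D\ge1$, $\tau>0$ and $r_1,\dots,r_N\ge1$. There is $\theta<1$, depending only on these data, with the following property. Suppose that $z:[t_0,t_1)\to(-1,1)^N$ is locally absolutely continuous and
\begin{equation}\label{eq:form}
\varrho\,\dot z=Hg,\qquad g_f=\chi_f+h_f\sg{\omega_f-B(z_f)}{r_f},
\end{equation}
for functions of time satisfying $0<\varrho\le D$, $|\chi_f|\le D$, $|\omega_f|\le D$ and $1/D\le h_f\le D$. Then $\max_f|z_f(t)|\le\theta$ for $t\in[t_0+\tau,t_1)$. If $z(t_0)=0$, this bound holds on all of $[t_0,t_1)$.
\end{lemma}
PROOF. See Appendix.

\begin{lemma}\label{lem:apriori}
Consider the chain
\begin{equation}\label{eq:chain}
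\dot x_1=d(t)+\sg{x_2}{r_1},\quad \dot x_k=\sg{x_{k+1}}{r_k}\ \ (2\le k\le n),
\end{equation}
with $|d|\le2$ and $x_{n+1}=u$. For each $\Gamma\ge0$ there is $M$, depending only on $\Gamma$, $n$ and the powers, such that the following holds for $0<\eps\le1/2$. If $|x_1|\le\eps$ and $|u|\le\eps^{-\Gamma}$ on a closed interval of length $3^{n-1}\eps$, then $|x_k|\le\eps^{-M}$ on that interval for all $k\le n$.
\end{lemma}
PROOF. See Appendix.

We now introduce the polyhedron. In the design, $x_k$ will have size $\rho^{-\alpha_k}$ and will move on the time scale $\rho^{\ell_k}$.

\begin{definition}\label{def:P}
For $\alpha=(\alpha_2,\dots,\alpha_{n+1})$ with $\alpha_2=0$, put $\ell_1=1$ and $\ell_k=r_k\alpha_{k+1}-\alpha_k$ for $2\le k\le n$. The \emph{amplitude polyhedron} $\PP$ consists of all such $\alpha$ with
\begin{gather}
\ell_1\le\ell_2\le\dots\le\ell_n,\label{eq:P1}\\
p_{kj}\alpha_j\le r_k\alpha_{k+1}\qquad(3\le j\le k\le n).\label{eq:P2}
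\end{gather}
The \emph{input exponent} is $\gamma=\min_{\alpha\in\PP}\alpha_{n+1}$.
\end{definition}

\begin{proposition}\label{prop:P}
Let $w_2=0$ and $w_{k+1}=(1+w_k)/r_k$ for $2\le k\le n$. Then $\PP$ is nonempty, every $\alpha\in\PP$ satisfies $\alpha\ge w$, and the minimum $\gamma$ is attained. Moreover,
\[
\gamma=w_{n+1}=\sum_{j=2}^n\frac1{r_jr_{j+1}\cdots r_n}
\]
if and only if
\begin{equation}\label{eq:crit}
p_{kj}w_j\le1+w_k\qquad(3\le j\le k\le n).
\end{equation}
If $r_2,\dots,r_n\ge3$ and all $p_{kj}\le2$, then \eqref{eq:crit} holds and $\gamma<1/2$. If $r_2=\dots=r_n=r>1$ and all $p_{kj}\le r$, then \eqref{eq:crit} holds and $\gamma<1/(r-1)$.
\end{proposition}
PROOF. See Appendix.

\begin{lemma}\label{lem:LP}
There is $K_0$, depending only on $n$, the powers and the degrees, with the following property. Let $\beta\ge0$ and $b=(b_2,\dots,b_{n+1})$ with $b_2\ge0$. Put $m_1=1$ and $m_k=r_kb_{k+1}-b_k$. Suppose that $m_{k-1}\le m_k+\beta$ for $2\le k\le n$, and $p_{kj}b_j\le r_kb_{k+1}+\beta$ for $3\le j\le k\le n$. Then some $\alpha\in\PP$ satisfies $\alpha\le b+K_0\beta\mathbf 1$.
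\end{lemma}
PROOF. See Appendix.

\subsection{Consensus problem}
With $y_0=y_r$, follower $f$ measures
\[
s_f=\sum_{l\in\mathscr N_f}(y_f-y_l).
\]
The tracking errors $\delta_f=y_f-y_r$ satisfy $s=H\delta$. Put $\pi=H^{-1}\mathbf 1$.

The designer chooses a time $T>0$ and a Lipschitz function $\rho:[0,\infty)\to(0,1]$ with $|\dot\rho|\le\kappa$, both common to all followers. Examples are $\rho\equiv\eps$ and $\rho(t)=e^{-t}$. Let $\eta(t)=\max\{1-t/T,0\}$.

\begin{definition}\label{def:track}
\emph{Global consensus tracking with performance $\rho$} is achieved if, for every initial state and all switching signals, a solution exists, every maximal solution is defined on $[0,\infty)$, and
\begin{equation}\label{eq:track}
|\delta_f(t)-\eta(t)\delta_f(0)|\le\pi_f\rho(t)
\end{equation}
for all $f$ and $t\ge0$. In particular, $|\delta_f(t)|\le\pi_f\rho(t)$ for $t\ge T$.
\end{definition}

\begin{remark}[the graph constant]\label{rem:graph}
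One has $\pi_f\le N^N$, so an accuracy for $\delta$ can be prescribed from $N$ alone. Indeed, put $\pi_0=0$ and $e_l=\max_i\pi_i-\pi_l\ge0$. The equation $H\pi=\mathbf 1$ reads $\sum_{l\in\mathscr N_f}e_l=1+|\mathscr N_f|e_f$, so $e_l\le1+Ne_f$ for $l\in\mathscr N_f$. Following a path backward from a maximizer to the leader gives $\max_i\pi_i=e_0\le1+N+\dots+N^{N-1}$.

No polynomial bound is possible. If each $f$ observes $f-1$, and each $f<N$ also observes $N$, then $\pi_f=2^N-2^{N-f}$. The least singular value of $H$ is then at most $\sqrt N/(2^N-1)$. Thus the polynomial lower estimate of that value used at the end of the proof in \cite{LYCB} does not hold for all directed graphs.
\end{remark}

\section{Proposed Distributed Consensus Design}
Follower $f$ selects exponents $\alpha_{f,2}=0$ and $\alpha_{f,3},\dots,\alpha_{f,n_f+1}\ge0$, and applies
\begin{align}
z_{f,1}&=\big(s_f-\eta\,s_f(0)\big)/\rho,\label{eq:c1}\\
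v_{f,k}&=-\rho^{-\alpha_{f,k+1}}B(z_{f,k}),\label{eq:c2}\\
z_{f,k}&=\rho^{\alpha_{f,k}}\big(x_{f,k}-\eta\,x_{f,k}(0)-v_{f,k-1}\big),\label{eq:c3}\\
u_f&=v_{f,n_f}.\label{eq:c4}
\end{align}
Here $1\le k\le n_f$ in \eqref{eq:c2} and $2\le k\le n_f$ in \eqref{eq:c3}. The only measurements are $s_f$ and $x_{f,2},\dots,x_{f,n_f}$.

\begin{remark}[widening intermediate funnels]
In \cite{BR}, the intermediate errors are confined to bounded funnels. Here the $k$th funnel has width $\rho^{-\alpha_{f,k}}$. For $k\ge3$ and $\alpha_f\in\PP_f$, it therefore \emph{widens} as the output funnel narrows. This keeps $B$ away from its poles uniformly in $\rho$, so that $B'$ does not amplify the signals from one step to the next (cf.\ Example~\ref{ex:standard}).
\end{remark}

\subsection{Design Steps}
The closed loop satisfies the Carath\'eodory conditions on the relatively open set $\mathcal D$ of pairs $(t,x)$, $t\ge0$, at which all $|z_{f,k}|<1$. Since all $z_{f,k}(0)=0$, a solution exists. Fix a maximal solution, defined on $[0,t_{\max})$.

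Put $\omega_{f,k}=z_{f,k+1}+\rho^{\alpha_{f,k+1}}\eta\,x_{f,k+1}(0)$ for $k<n_f$, and $\omega_{f,n_f}=0$. If $R$ bounds all initial states in modulus, then $|\omega_{f,k}|\le1+R$, and \eqref{eq:c2}--\eqref{eq:c4} give
\begin{equation}\label{eq:next}
x_{f,k+1}=\rho^{-\alpha_{f,k+1}}\big(\omega_{f,k}-B(z_{f,k})\big).
\end{equation}
Let $\ell_{f,k}$ be as in Definition~\ref{def:P}. Step $f,k$ establishes on $[0,t_{\max})$ the estimates
\begin{equation}\label{eq:E}
\begin{gathered}
|z_{f,k}|\le\theta<1,\qquad |x_{f,k+1}|\le C\rho^{-\alpha_{f,k+1}},\\
|\dot z_{f,k}|\le C\rho^{-\ell_{f,k}} .
\end{gathered}
\end{equation}
The constants $\theta$ and $C$ may change at each step.

\textbf{Step $f,1$ $(f=1,\dots,N)$:} This step treats all followers together. Let $z_1=(z_{1,1},\dots,z_{N,1})^T$ and $\bar\delta=\delta-\eta\delta(0)$. Then $\bar\delta=\rho H^{-1}z_1$. Since $H^{-1}\ge0$, inequality \eqref{eq:track} holds on $[0,t_{\max})$. Hence $y_f$ and $\varphi^m_{f,1}(y_f)$ are bounded independently of $\rho$.

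Differentiating $\rho z_1=H\bar\delta$ and using \eqref{eq:next} with $\alpha_{f,2}=0$, we get $\rho\dot z_1=Hg$, where
\begin{align*}
g_f&=\chi_{f,1}+h^{\sigma_f}_{f,1}\sg{\omega_{f,1}-B(z_{f,1})}{r_{f,1}},\\
\chi_{f,1}&=\varphi^{\sigma_f}_{f,1}(y_f)-\dot y_r-\dot\eta\,\delta_f(0)-\dot\rho\,(H^{-1}z_1)_f .
\end{align*}
All terms of $\chi_{f,1}$ are bounded, the last by $\kappa\pi_f$. Lemma~\ref{lem:barrier} gives $|z_{f,1}|\le\theta$. Then $x_{f,2}$ and $g$ are bounded, which proves \eqref{eq:E} for $k=1$. No growth condition was used, and the constants depend on $\rho$ only through $\kappa$.

\textbf{Step $f,k$ $(f=1,\dots,N,\ k=2,\dots,n_f)$:} These steps are local, so we drop $f$. We carry them out in each of two cases.
\begin{itemize}
\item[(A)] $\rho\ge\underline\rho>0$ on $[0,t_{\max})$. Constants may depend on $\underline\rho$.
\item[(B)] The follower satisfies Assumption~\ref{as:growth} and $\alpha\in\PP$. Constants depend on $\rho$ only through $\kappa$.
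\end{itemize}
Suppose that \eqref{eq:E} holds for the indices $1,\dots,k-1$. Differentiate $z_k=\rho^{\alpha_k}(x_k-\eta x_k(0))+B(z_{k-1})$ and multiply by $\rho^{\ell_k}$. By \eqref{eq:next} and $\ell_k+\alpha_k=r_k\alpha_{k+1}$,
\begin{equation}\label{eq:zk}
\rho^{\ell_k}\dot z_k=\chi_k+h_k^\sigma\sg{\omega_k-B(z_k)}{r_k},
\end{equation}
where
\begin{align}
\chi_k={}&\rho^{r_k\alpha_{k+1}}\big(\varphi_k^\sigma(\bar x_k)-\dot\eta\,x_k(0)\big)\notag\\
&+\alpha_k\rho^{\ell_k-1}\dot\rho\,\big(z_k-B(z_{k-1})\big)\notag\\
&+\rho^{\ell_k-\ell_{k-1}}B'(z_{k-1})\,\rho^{\ell_{k-1}}\dot z_{k-1}.\label{eq:chi}
\end{align}
The previous steps bound $B(z_{k-1})$, $B'(z_{k-1})$ and $\rho^{\ell_{k-1}}\dot z_{k-1}$.

In case (A), every power of $\rho$ is bounded, and so is $\bar x_k$. Since there are finitely many continuous modes, $\chi_k$ is bounded.

In case (B), \eqref{eq:P1} gives $\ell_k\ge\ell_{k-1}\ge1$. As $\rho\le1$, the last two lines of \eqref{eq:chi} are bounded. The first is bounded because $x_1,x_2$ are bounded, $\alpha_{k+1}\ge0$, and
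\[
\rho^{r_k\alpha_{k+1}}|\varphi_k^\sigma|\le C\Big(1+\sum_{j=3}^k\rho^{\,r_k\alpha_{k+1}-p_{kj}\alpha_j}\Big),
\]
where all exponents are nonnegative by \eqref{eq:P2}.

In both cases, Lemma~\ref{lem:barrier} applies to \eqref{eq:zk} with $N=1$, $H=1$ and $\varrho=\rho^{\ell_k}$. It gives $|z_k|\le\theta$. The other two estimates in \eqref{eq:E} follow from \eqref{eq:next} and \eqref{eq:zk}. At the last step, $k=n$, they bound the input.

\section{Stability and Optimality Analysis}
\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:leader}--\ref{as:gain} hold, and apply \eqref{eq:c1}--\eqref{eq:c4} to \eqref{eq:plant}, with $\alpha_{f,2}=0$ and any nonnegative remaining exponents.
\begin{itemize}
\item[(i)] Global consensus tracking with performance $\rho$ is achieved. If $\inf\rho>0$, all states and inputs are bounded. If $\rho(t)\to0$, then $\delta(t)\to0$.
\item[(ii)] If follower $f$ satisfies Assumption~\ref{as:growth} and $\alpha_f\in\PP_f$, then
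\[
|x_{f,k}(t)|\le C\rho(t)^{-\alpha_{f,k}}\qquad(2\le k\le n_f+1)
\]
for all $t\ge0$. In particular, a minimizer in Definition~\ref{def:P} gives
\[
|u_f(t)|\le C\rho(t)^{-\gamma_f}.
\]
\end{itemize}
The constant $C$ depends only on the plant, the graph, $\alpha_f$, $T$, $\kappa$, and bounds on $y_r$, $\dot y_r$ and the initial state. For $t\ge2T$ it can be chosen independently of the initial state.
\end{theorem}
\textbf{PROOF.} See Appendix.

For the converse, fix $n\ge2$, powers $r_k\ge1$ and degrees $p_{kj}\ge0$, and let $y_r\equiv0$. The \emph{test follower} has all $h_k^m\equiv1$ and the following modes:
\begin{itemize}
\item mode $0$, in which all $\varphi_k$ vanish;
\item mode $1$, in which $\varphi_1=2$ and the others vanish;
\item for each pair with $p_{kj}>0$, a mode $(k,j)$, in which $\varphi_k=\psi_{kj}(x_j)$ and the others vanish.
\end{itemize}
Here $\psi_{kj}(x)=x(1+x^2)^{(p_{kj}-1)/2}$, so Assumptions \ref{as:gain} and \ref{as:growth} hold. The lower bounds use only that $\psi_{kj}$ is continuous and odd, and that for some $c_0>0$,
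\begin{equation}\label{eq:psi}
\psi_{kj}(x)\ge c_0x^{p_{kj}}\qquad(x\ge1/4).
\end{equation}

A \emph{signal} now means a right-continuous switching signal with finitely many switches on bounded intervals. A \emph{continuation} of $\sigma$ from $t_0$ is a signal that equals $\sigma$ on $[0,t_0)$. A \emph{causal controller} assigns to each signal $\sigma$ a locally essentially bounded input $u^\sigma$ and a corresponding solution $x^\sigma$ on $[0,\infty)$, from a fixed initial state. We require that signals equal on $[0,t)$ produce the same state and input on $[0,t]$.

Such a controller may be discontinuous, may have memory, and may know the model and the current mode. If the test follower is placed at any node of a network, and the other switching signals are fixed, the definition covers centralized controllers too.

The main step of the converse is that worst-case amplitudes obey multiplicative versions of \eqref{eq:P1} and \eqref{eq:P2}. For the set $\Sigma$ of all continuations of a given signal from $t_0$, put
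\[
A_k(s)=\max\Big\{1,\ \sup_{\sigma\in\Sigma}\ \sup_{t_0\le t\le s}|x_k^\sigma(t)|\Big\},\quad 2\le k\le n .
\]

\begin{lemma}\label{lem:interp}
There are $C_0\ge1$ and $\eps_*>0$, depending only on the test follower, such that the following holds for every causal controller. Let $0<\eps\le\eps_*$, $\Delta=\eps^{3/4}$ and $t_0+\Delta\le s\le\infty$. Put $X_1=\eps$, and suppose that $X_k=A_k(s)$ is finite for $2\le k\le n$. Suppose also that for a finite $X_{n+1}$ and all $\sigma\in\Sigma$,
\[
|x_1^\sigma|\le\eps,\quad |x_k^\sigma|\le2X_k\ (2\le k\le n),\quad |u^\sigma|\le X_{n+1}
\]
for $t_0\le t\le s+\Delta$. Then the numbers $\lambda_k=X_{k+1}^{r_k}/X_k$ satisfy
\begin{gather}
\lambda_1\ge1/\eps,\qquad\lambda_{k-1}\le C_0\lambda_k\quad(2\le k\le n),\label{eq:I1}\\
X_j^{p_{kj}}\le C_0X_{k+1}^{r_k}\quad(3\le j\le k\le n).\label{eq:I2}
\end{gather}
\end{lemma}
PROOF. See Appendix.

\begin{theorem}\label{th:lower}
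Consider the test follower with $n\ge2$ and any initial state. Let $\rho$ be positive, continuous and nonincreasing.
\begin{itemize}
\item[(i)] There are $c,\eps_0>0$, depending only on the test follower, with the following property. If $\lim_{t\to\infty}\rho(t)<\eps_0$, no causal controller ensures, for every signal, that
\[
|y(t)|\le\rho(t)\quad\text{and}\quad|u(t)|\le c\,\rho(t)^{-\gamma}
\]
hold for all sufficiently large $t$.
\item[(ii)] Let $\rho(t)\to0$ and $b_3,\dots,b_{n+1}\ge0$. Suppose that a causal controller ensures, for every signal,
\[
y=O(\rho),\qquad x_k=O(\rho^{-b_k})\quad(3\le k\le n+1)
\]
as $t\to\infty$, with constants that may depend on the signal. Then some $\alpha\in\PP$ satisfies $\alpha_k\le b_k$ for $3\le k\le n+1$.
\end{itemize}
\end{theorem}
\textbf{PROOF.} See Appendix.

Apply Theorem~\ref{th:upper} with $\rho\equiv\eps/N^N$ and Theorem~\ref{th:lower}(i) with $\rho\equiv\eps$. The optimal worst-case input for accuracy $\eps$ is then of exact order $\eps^{-\gamma}$ as $\eps\to0$. For nonincreasing Lipschitz $\rho\to0$, Theorem~\ref{th:upper}(ii) shows that the necessary condition of Theorem~\ref{th:lower}(ii) is also sufficient.

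The signals in Theorem~\ref{th:lower} may switch quickly. Under \eqref{eq:crit}, where $\gamma=w_{n+1}$, neither a dwell time nor advance knowledge of the switches lowers the exponent.

\begin{proposition}\label{prop:one}
For $n\ge2$ there are $c,K>0$, depending only on $n$ and the powers, such that the following holds for every $\eps>0$ and every input, causal or not. Let the test follower be in mode $0$ on $[t_0-K\eps,t_0)$ and in mode $1$ on $[t_0,t_0+K\eps]$. If $|y|\le\eps$ on the union of these intervals, then the essential supremum of $|u|$ there is at least $c\,\eps^{-w_{n+1}}$.
\end{proposition}
PROOF. See Appendix.

\begin{remark}[unavoidable restrictions]
Let modes $0$ and $1$ alternate periodically. By Proposition~\ref{prop:one}, $y(t)\to0$ forces an unbounded input. Asymptotic tracking with bounded inputs is therefore impossible on the class \eqref{eq:plant} whenever $n\ge2$.

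Assumption~\ref{as:growth} cannot be dropped from Theorem~\ref{th:upper}(ii) either. Replace one $\psi_{kj}$ by $\sinh$, which satisfies \eqref{eq:psi} for every degree. By \eqref{eq:P1} and \eqref{eq:P2}, $\gamma\ge p_{kj}w_j/(r_k\cdots r_n)$, and this tends to infinity with $p_{kj}$. For this follower and nonincreasing $\rho\to0$, Theorem~\ref{th:lower}(i) shows that no fixed power of $1/\rho$ bounds the input for all signals.
\end{remark}

\begin{remark}[design guidelines]
Tracking requires no knowledge of the powers or the degrees, and a wrong choice of $\alpha_f$ never invalidates \eqref{eq:track}. For an input of optimal order, a follower takes $\alpha=w$ when \eqref{eq:crit} holds, and otherwise solves its own linear program once, off-line. The exponent $\gamma_f$ does not depend on $r_{f,1}$, on the graph, or on the other followers. We make no claim about the best constant $C$, which may grow with $N$ and $n_f$.
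\end{remark}

\section{Analytical Examples}
\begin{example}[two states per follower]
The three followers simulated in \cite{LYCB} have $n_f=2$ and powers $(3,5)$, $(3,7)$ and $(5,9)$. Take these powers, any continuous nonlinearities, and any gains satisfying Assumption~\ref{as:gain}. Then $\gamma_f=1/r_{f,2}$. Accuracy $\eps$ is reached globally with inputs $O(\eps^{-1/5})$, $O(\eps^{-1/7})$ and $O(\eps^{-1/9})$, and none of these orders can be lowered over this class.
\end{example}

\begin{example}[constant intermediate funnels]\label{ex:standard}
Take a single test follower with $n=3$, all powers equal to $3$, modes $0$ and $1$, $x(0)=0$ and $\rho\equiv\eps$. The choice $\alpha=w$ gives $|u|=O(\eps^{-4/9})$. We show that the conventional choice $\alpha=0$ has a worst-case input of order at least $\eps^{-5/9}$.

By Step $f,1$, $|z_1|\le\theta$ and $|x_2|\le C$ uniformly in $\eps$ and the signal. Apply Proposition~\ref{prop:one} to $(x_1,x_2)$ with input $x_3$. By continuity, some signal leads to $|x_3(t)|=c\eps^{-1/3}$ at some time $t$. Suppose that $|u|^3\le c^2\eps^{-5/3}/32$ for all signals. Hold either mode on $[t,t+\tau]$, where $\tau=32\eps^{5/3}/c^2$. There, $x_3$ changes by at most $1$, and $x_2,z_1$ change by $O(\eps^{2/3})$. Hence
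\[
\eps\dot z_2=\eps x_3^3+B'(z_1)(\varphi_1+x_2^3)
\]
changes by $o(1)$ as $\eps\to0$. Its initial values in the two modes differ by $2B'(z_1)\ge2$. For small $\eps$, one of the modes thus gives $|\dot z_2|\ge1/(2\eps)$ throughout, with constant sign.

Since $B(z_2)=z_3-x_3$, we also have $B'(z_2)\ge B(z_2)^2\ge c^2\eps^{-2/3}/4$. So $B(z_2)$ changes by at least $4$, while $z_3-x_3$ changes by at most $3$. This contradiction proves the claim.
\end{example}

\begin{example}[a trade-off between state and input]\label{ex:five}
Let $n=5$, all powers equal to $3$, $p_{43}=9$, and all other degrees zero. Then \eqref{eq:crit} fails. The constraints defining $\PP$ include
\begin{gather*}
\alpha_3\ge1/3,\qquad\alpha_5\ge3\alpha_3,\\
4\alpha_4\le\alpha_3+3\alpha_5,\qquad4\alpha_5\le\alpha_4+3\alpha_6 .
\end{gather*}
They imply $\alpha_4+3\alpha_6\ge4$ and $3\alpha_6\ge(13\alpha_5-\alpha_3)/4\ge19/6$. On the other hand,
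\[
\Big(0,\ \tfrac13,\ a,\ 1,\ \tfrac{4-a}3\Big)\in\PP\qquad\text{for }\tfrac49\le a\le\tfrac56 .
\]
Hence $\gamma=19/18$. Making each virtual control as small as possible in turn gives $a=4/9$ and the larger input exponent $32/27$. By Theorem~\ref{th:lower}(ii), the optimal input is incompatible with a bound on $x_4$ of exponent below $5/6$.
\end{example}

\begin{example}[information on the degrees is necessary]
Add $p_{54}=8$ to Example~\ref{ex:five}. Since $3\alpha_6\ge8\alpha_4\ge32/9$, the exponent becomes $32/27$, attained at $a=4/9$. Suppose that one causal controller keeps $|y|\le\eps$ for all $t\ge0$ and all signals of this larger test follower, with $\eps$ small. Let $U'<\infty$ be its worst-case input amplitude. Let $U$ be the worst case over signals that avoid mode $(5,4)$.

Continuing in mode $0$ and using Lemma~\ref{lem:apriori}, we see that the states are bounded uniformly in time and in the signal. Lemma~\ref{lem:interp} therefore applies to both test followers with $t_0=0$ and $s=\infty$. For the smaller one it gives, with varying constants $c>0$,
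\[
X_3^3\ge c/\eps,\qquad X_5\ge c/\eps,\qquad X_4U^3\ge cX_5^4 .
\]
For the larger one, whose state suprema are no smaller, it gives $X_4^8\le C_0U'^3$. Hence $U^8U'\ge c\eps^{-32/3}$. If $U=O(\eps^{-19/18})$, then $U'\ge c\eps^{-20/9}$, which is far above $\eps^{-32/27}$. No family of controllers has the optimal order on both followers.
\end{example}

\section{Conclusions}
Switched high-order followers on a fixed leader-rooted graph can track a bounded Lipschitz leader globally and with prescribed accuracy, provided that their control gains lie between positive constants. When the nonlinearities grow polynomially, the attainable worst-case orders of the states and the input are described by a polyhedron. A distributed controller that knows the local powers and degrees attains every point of it, and centralization cannot improve these orders. The best constants and the effect of measurement noise are left for future work.

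\section*{Appendix}
\textbf{Proof of Lemma~\ref{lem:barrier}.}
The form of $g_f$ in \eqref{eq:form} has two consequences, with constants determined by $D$ and the powers.
\begin{itemize}
\item[(a)] For each $M$ there is $\mu>0$ such that $z_f\ge1-\mu$ implies $g_f\le-M$.
\item[(b)] For each $\mu>0$ there is $M$ such that $z_f\le1-\mu$ implies $g_f\ge-M$.
\end{itemize}
For nonempty $S\subseteq\{1,\dots,N\}$, let $q^S=(H_S^{-1})^T\mathbf 1$. Its entries are positive, because $H_S^{-1}$ is nonnegative and has no zero column. Let $q_-$ and $q_+$ be the least and greatest entries over all $S$. Put $Z_S=\sum_{f\in S}q_f^S(1-z_f)>0$. Then
\begin{equation}\label{eq:ZS}
\varrho\dot Z_S=-\sum_{f\in S}g_f+\sum_{l\notin S}c_l^Sg_l,
\end{equation}
where $c_l^S=-\sum_{f\in S}q_f^SH_{fl}\ge0$.

We prove by downward induction on $m=N,\dots,1$ that there is $\mu_m\in(0,1]$, depending only on the data, such that
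\begin{equation}\label{eq:claim}
\max_{f\in S}\,(1-z_f(t))\ge\mu_m\qquad\text{whenever }|S|=m .
\end{equation}
This is claimed for $t\ge t_0+(N-m+1)\tau/N$, and for all $t\ge t_0$ if $z(t_0)=0$. For $m=N+1$ it is vacuous, with $\mu_{N+1}=1$.

Assume \eqref{eq:claim} for $m+1$, and consider only times at which it applies. Let $|S|=m$ and $0<\mu<\mu_{m+1}$. If $Z_S\le q_-\mu$, then $1-z_f\le\mu$ for all $f\in S$. Applying \eqref{eq:claim} to $S\cup\{l\}$ gives $1-z_l\ge\mu_{m+1}$ for each $l\notin S$. By (b), the second sum in \eqref{eq:ZS} has a lower bound independent of $\mu$. By (a), we can fix $\mu$ so small that $\varrho\dot Z_S\ge Dq_-N/\tau$. Hence
\[
\dot Z_S\ge q_-N/\tau\quad\text{almost everywhere on }\{Z_S\le q_-\mu\}.
\]
So $Z_S$ reaches the level $q_-\mu$ within time $\tau/N$ and never falls below it afterwards. If $z(t_0)=0$, it starts above that level. This proves \eqref{eq:claim} with $\mu_m=q_-\mu/(Nq_+)$.

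For $m=1$ we obtain $z_f\le1-\mu_1$. Since $B$ is odd, $-z$ satisfies the same hypotheses. Take $\theta=1-\mu_1$. \hfill$\blacksquare$

\textbf{Proof of Lemma~\ref{lem:apriori}.}
Since $\eps\le1/2$, constant factors can be absorbed into powers of $1/\eps$. We first show, for $k\le n$, that every closed subinterval of length $3^{k-1}\eps$ contains a point at which $|x_k|\le\eps^{-M_k}$, for a suitable $M_k$. This is clear for $k=1$.

Assume it for some $k<n$. In a subinterval of length $3^k\eps$, choose such points in the first and last thirds. They are at least $\eps$ apart. By \eqref{eq:chain}, the mean of $\sg{x_{k+1}}{r_k}$ between them has modulus at most $2\eps^{-M_k-1}+2$. The mean is attained because $x_{k+1}$ is continuous. This proves the assertion for $k+1$.

Now $x_n$ is bounded at one point and $|\dot x_n|\le\eps^{-\Gamma r_n}$. So $x_n$ is bounded by a power of $1/\eps$ on the whole interval. The same argument applies in turn to $x_{n-1},\dots,x_2$. \hfill$\blacksquare$

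\textbf{Proof of Proposition~\ref{prop:P}.}
Put $e_2=0$, $\hat\ell_1=0$ and $\hat\ell_k=r_ke_{k+1}-e_k$. Choose $e_3,\dots,e_{n+1}>0$ successively so large that
\begin{equation}\label{eq:dir}
\hat\ell_k\ge\hat\ell_{k-1}+1,\qquad r_ke_{k+1}\ge p_{kj}e_j+1
\end{equation}
for $2\le k\le n$ and $3\le j\le k$. Then $e\in\PP$.

For $\alpha\in\PP$ we have $\alpha_{k+1}=(\ell_k+\alpha_k)/r_k$ with $\ell_k\ge1$. Hence $\alpha\ge w$, and the linear program, being feasible and bounded below, attains its minimum. The same recursion shows that $\alpha_{n+1}=w_{n+1}$ only if all $\ell_k=1$, that is, only if $\alpha=w$. Finally, $w\in\PP$ is equivalent to \eqref{eq:crit}.

If $r_2,\dots,r_n\ge3$, induction gives $w_k<1/2$, so $2w_j<1+w_k$. If they all equal $r>1$, then $w_j\le w_k<1/(r-1)$ for $j\le k$, so $rw_j<1+w_k$. \hfill$\blacksquare$

\textbf{Proof of Lemma~\ref{lem:LP}.}
Take $e$ from \eqref{eq:dir} and $K_0=\max_ke_k$. The vector $b+\beta e$ satisfies the hypotheses with $\beta=0$, so it suffices to treat that case.

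Let $\nu_2=1$, $\nu_{k+1}=\nu_k/r_k$, and $\alpha=b-b_2\nu\le b$. Then $\alpha_2=0$ and $r_k\alpha_{k+1}-\alpha_k=m_k$, so \eqref{eq:P1} holds. In particular, $\alpha_k/\nu_k$ is nonnegative and nondecreasing in $k$.

It remains to check \eqref{eq:P2}. If $p_{kj}\nu_j\ge\nu_k$, then
\begin{align*}
r_k\alpha_{k+1}-p_{kj}\alpha_j={}&(r_kb_{k+1}-p_{kj}b_j)\\
&+b_2(p_{kj}\nu_j-\nu_k)\ge0 .
\end{align*}
Otherwise, $p_{kj}\alpha_j\le\nu_k\alpha_j/\nu_j\le\alpha_k\le r_k\alpha_{k+1}$. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{th:upper}.}
Suppose that $t_{\max}<\infty$. Then $\rho$ has a positive minimum on $[0,t_{\max}]$, so case (A) applies to every follower and all $|z_{f,k}|\le\theta<1$. The state is a continuous function of $(t,z)$, by $\bar\delta=\rho H^{-1}z_1$ and \eqref{eq:next}. The solution therefore stays in a compact subset of $\mathcal D$ and can be continued, a contradiction.

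Hence $t_{\max}=\infty$, and Step $f,1$ gives \eqref{eq:track}. If $\inf\rho>0$, case (A) applies on $[0,\infty)$ and \eqref{eq:E} gives boundedness. This proves (i). The estimates in (ii) are those of \eqref{eq:E} in case (B).

For the last assertion, let $\tau=T/n_f$. For $t>T$ we have $\eta=\dot\eta=0$, so the bounds on the outputs, on $\chi_{l,1}$ and on $\omega_{l,k}$ do not involve the initial state, for any follower $l$. Repeat Step $f,1$ from time $T$, using the first conclusion of Lemma~\ref{lem:barrier}. This gives \eqref{eq:E} for $k=1$ on $[T+\tau,\infty)$, with constants independent of the initial state. Repeating Step $f,k$ from time $T+(k-1)\tau$ does the same for index $k$ on $[T+k\tau,\infty)$. All these intervals contain $[2T,\infty)$. \hfill$\blacksquare$

\textbf{Proof of Lemma~\ref{lem:interp}.}
Let $r=\max_kr_k$, $K=5\cdot4^r$ and $c_2=1/(2^{r+2}K)$. Choose $\eps_*$ so small that $Kc_2^{-n}\eps\le\eps^{3/4}<1$ for $\eps\le\eps_*$. Since $X_2\ge1$, we have $\lambda_1\ge1/\eps$.

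Call $k\in\{2,\dots,n\}$ \emph{attained} if $|x_k^\sigma(t)|\ge X_k/2$ for some $\sigma\in\Sigma$ and some finite $t$ with $t_0\le t\le s$. This is automatic when $X_k>1$. To see that $2$ is attained, use mode $1$ from $t_0$ on. Over $[t_0,t_0+2\eps]$, $x_1$ increases by at most $2\eps$, so the mean of $\sg{x_2}{r_1}$ is at most $-1$. Thus $|x_2|\ge1$ somewhere, which settles the case $X_2=1$.

\emph{Time scales.} Let $2\le k\le n$. Suppose that $k$ is attained, at a time $t$, and that $\lambda_{k-1}\ge c_2^{k-2}/\eps$. Continue the attaining signal from $t$ in mode $0$. The new signal belongs to $\Sigma$ and, by causality, has the same state at $t$. Put $\tau=K/\lambda_{k-1}\le\Delta$.

If $|x_k|\ge X_k/4$ on all of $[t,t+\tau]$, then $x_k$ has constant sign there, and $x_{k-1}$ changes by at least
\[
(X_k/4)^{r_{k-1}}\tau\ge4^{-r}KX_{k-1}=5X_{k-1}.
\]
This contradicts $|x_{k-1}|\le2X_{k-1}$. So $x_k$ moves by at least $X_k/4$ within the interval, and
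\[
X_k/4\le(2X_{k+1})^{r_k}\tau\le2^rKX_k\lambda_k/\lambda_{k-1}.
\]
Hence $\lambda_k\ge c_2\lambda_{k-1}\ge c_2^{k-1}/\eps$. It follows that $X_{k+1}^{r_k}=\lambda_kX_k>1$, so $k+1$ is attained if $k<n$. Induction proves \eqref{eq:I1} and shows that all indices are attained.

\emph{Growth.} If $p_{kj}=0$, \eqref{eq:I2} follows from $X_{k+1}>1$. Otherwise, take a signal and a time $t$ at which $j$ is attained, and continue in mode $(k,j)$. Put $\tau=1/(2^{r+2}\lambda_j)\le\Delta$. On $[t,t+\tau]$, as long as $|x_j|\ge X_j/4$,
\[
\tfrac{d}{dt}|x_j|\ge-(2X_{j+1})^{r_j}\ge-2^r\lambda_jX_j .
\]
This holds for $j=k$ as well, since $\psi_{kk}(x_k)$ has the sign of $x_k$. Therefore $|x_j|\ge X_j/4\ge1/4$ on the whole interval. By \eqref{eq:psi}, $\psi_{kj}(x_j)$ has constant sign and modulus at least $c_0(X_j/4)^{p_{kj}}$. Integrating the equation of $x_k$ gives
\[
c_0(X_j/4)^{p_{kj}}\le 4X_k/\tau+2^rX_{k+1}^{r_k}.
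\]
Finally, $4X_k/\tau=2^{r+4}\lambda_jX_k\le2^{r+4}c_2^{-n}X_{k+1}^{r_k}$, because $\lambda_j\le c_2^{-n}\lambda_k$. This proves \eqref{eq:I2}. \hfill$\blacksquare$

\textbf{Proof of Theorem~\ref{th:lower}.}
We treat both parts together. Let $\varrho$ be positive, continuous and nonincreasing, let $J\subseteq\{3,\dots,n+1\}$ contain $n+1$, and let $0<c\le1$ and $a_k\ge0$ for $k\in J$. Suppose that, for every signal,
\begin{equation}\label{eq:req}
|x_1|\le\varrho,\qquad|x_k|\le c\,\varrho^{-a_k}\quad(k\in J)
\end{equation}
hold for all sufficiently large times.

\emph{1) Choice of a window.} We use the classical growth argument of Borel. There are arbitrarily large $t$ with $\varrho(t+\sqrt{\varrho(t)})\ge\varrho(t)/2$. Otherwise, iterating $t\mapsto t+\sqrt{\varrho(t)}$ from a large time would at least halve $\varrho$ at each step. The iterates would converge to a finite time at which $\varrho$ vanishes, which is impossible.

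Choose such times $t_i\to\infty$ so that the windows $I_i=[t_i,t_i+\sqrt{\varrho(t_i)}]$ are disjoint. We claim that, for arbitrarily large $i$, there is a signal all of whose continuations from $t_i$ satisfy \eqref{eq:req} on $I_i$. If not, then for all large $i$ every signal has a continuation from $t_i$ that violates \eqref{eq:req} on $I_i$. Choose such continuations one after another. Since $t_i\to\infty$, they define a signal. By causality, it violates \eqref{eq:req} on every late window, contrary to the hypothesis.

Fix such an $i$ and signal, and let $\Sigma$ be the set of its continuations from $t_i$. Rename $t_0=t_i$ and put $\eps=\varrho(t_0)$. On $[t_0,t_0+\sqrt\eps]$, every $\sigma\in\Sigma$ satisfies
\begin{equation}\label{eq:win}
|x_1|\le\eps,\qquad|x_k|\le c\,(2/\eps)^{a_k}\quad(k\in J).
\end{equation}
Below, $\eps$ is assumed smaller than a threshold $\eps_0\le1/2$ that depends only on the test follower and on $a_{n+1}$. Note that $|u|\le\eps^{-\Gamma}$ on the window, with $\Gamma=2a_{n+1}$.

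\emph{2) An interval on which the amplitudes at most double.} Let $\sigma\in\Sigma$ and $t\in[t_0,t_0+\sqrt\eps/2]$. Continue $\sigma$ from $t$ in mode $0$. Since $3^{n-1}\eps\le\sqrt\eps/2$, Lemma~\ref{lem:apriori} and causality give $|x_k^\sigma(t)|\le\eps^{-M}$, where we take $M\ge0$. Thus the nondecreasing function $\Pi(s)=\prod_{k=2}^nA_k(s)$ takes values in $[1,\eps^{-Mn}]$ on the first half of the window.

Let $\Delta=\eps^{3/4}$, $Q=\lfloor\eps^{-1/4}/2\rfloor$ and $s_q=t_0+q\Delta$ for $1\le q\le Q$. For small $\eps$ we have $2^{Q-1}>\eps^{-Mn}$. So $\Pi(s_{q+1})\le2\Pi(s_q)$ for some $1\le q<Q$. Each factor is nondecreasing, hence $A_k(s_q+\Delta)\le2A_k(s_q)$ for every $k$.

\emph{3) Passage to the polyhedron.} Lemma~\ref{lem:interp} applies with $s=s_q$ and $X_{n+1}=c(2/\eps)^{a_{n+1}}$. Take logarithms to the base $1/\eps$ in \eqref{eq:I1} and \eqref{eq:I2}. The vector $(\log_{1/\eps}X_k)_{k=2}^{n+1}$ satisfies the hypotheses of Lemma~\ref{lem:LP} with $\beta=\log_{1/\eps}C_0$. Hence some $\alpha\in\PP$ satisfies $X_k\ge c_1\eps^{-\alpha_k}$, where $c_1=C_0^{-K_0}\le1$. Together with \eqref{eq:win}, this gives
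\begin{align}
c_1\eps^{-\alpha_{n+1}}&\le c\,(2/\eps)^{a_{n+1}},\label{eq:f1}\\
c_1\eps^{-\alpha_k}&\le(2/\eps)^{a_k}\qquad(k\in J).\label{eq:f2}
\end{align}

\emph{4) Conclusion.} For (i), take $\varrho=\rho$, $J=\{n+1\}$, $a_{n+1}=\gamma$ and $c=2^{-\gamma-1}c_1$. Late windows have $\eps<\eps_0$. Since $\alpha_{n+1}\ge\gamma$, \eqref{eq:f1} gives $c_1\le c_1/2$, a contradiction.

For (ii), fix $\varsigma\in(0,1)$. Take $\varrho=\rho^{1-\varsigma}$, $J=\{3,\dots,n+1\}$, $c=1$ and $a_k=(b_k+\varsigma)/(1-\varsigma)$. Because $\rho\to0$, \eqref{eq:req} eventually holds for every signal, and $\eps$ can be taken arbitrarily small. By \eqref{eq:f2}, some $\alpha\in\PP$ satisfies $\alpha_k\le a_k+\varsigma$ for all $k\in J$. The set $\PP$ is closed and lies in the nonnegative orthant. A limit point of these vectors as $\varsigma\to0$ has the required properties. \hfill$\blacksquare$

\textbf{Proof of Proposition~\ref{prop:one}.}
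Put $\xi_1(s)=x_1(t_0+2\eps s)/(2\eps)$ and $\xi_k(s)=(2\eps)^{w_k}x_k(t_0+2\eps s)$ for $2\le k\le n+1$. Since $w_2=0$ and $r_kw_{k+1}=1+w_k$, $\xi$ solves \eqref{eq:chain}, with $d=0$ for $s<0$ and $d=2$ for $s\ge0$.

If the proposition were false, there would be, for every integer $i\ge1$, such a solution on $[-i,i]$ with $|\xi_1|\le1/2$ and $|\xi_{n+1}|\le1/i$. For large $i$, Lemma~\ref{lem:apriori} with $\eps=1/2$ and $\Gamma=0$ bounds these solutions, and hence their derivatives, uniformly. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a bounded solution of \eqref{eq:chain} on $\mathbb R$ with zero input.

In this limit, $\xi_n$ is constant. If $\xi_k$ is constant and $k\ge3$, boundedness of $\xi_{k-1}$ forces $\xi_k=0$, so $\xi_{k-1}$ is constant too. Hence $\xi_2$ is constant. The slopes of $\xi_1$ on the two half-lines are then constants that differ by $2$. One of them is nonzero, which contradicts the boundedness of $\xi_1$. \hfill$\blacksquare$

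\end{document}
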